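# Polynomial Regression on Compressed Sparse Spaces: The Bias Is a Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

After a Gaussian projection to $d$ dimensions, a linear function of $k$-sparse inputs remains linear up to a worst-case bias of about $\rho=\sqrt{k/d}$. The projection is injective on these inputs, so the bias comes entirely from requiring a linear predictor. We ask how fast it disappears when the predictor is a polynomial of degree $r$ in the compressed features.

We answer this for every degree. When the original dimension is at least $d^3$, the bias for the hardest targets is
$$\max_{L\ge1}\ \rho^L\min\{1,\ k^{1-2^{-L}}/r\},$$
up to polylogarithmic factors in $\rho$. The error is a staircase, with plateaus ending at degrees $k^{1/2},k^{3/4},k^{7/8},\dots$, and the projection size determines how many plateaus occur. The lower bound trades one factor of $\rho$ for a drop in degree from $r$ to $r^2/k$. The upper bound converts randomized iterative thresholding into a polynomial and reverses this recursion.

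---

Compressed regression replaces a long feature vector by a short random projection and fits a predictor to the result. Its bias and variance have been analyzed for linear predictors by Maillard and Munos (2009), Kabán (2014) and Slawski (2018). Fard et al. (2012) showed that sparsity gives a stronger kind of approximation guarantee: one linear function of the compressed features approximates the target on the entire sparse space, with error $\tilde O(\sqrt{k/d})$.

At these projection sizes a sparse input can be reconstructed exactly, for instance by iterative hard thresholding (Blumensath and Davies 2009). A rich enough predictor therefore has no bias. The usual way to enrich least squares is to add products of features, or equivalently to use a polynomial kernel. How much bias does each additional degree remove?

Earlier worst-case results treat other classes of predictors. Lower bounds for linear ones go back to the width estimates of Garnaev and Gluskin (1984). Garg, Kleinberg, and Peng (2026) show that reading every coordinate of a $k$-sparse vector in the cube linearly takes about $k^2$ dimensions. Bamberger, Heckel, and Krahmer (2023) determine the depth that ReLU networks need for scale-invariant sparse recovery. Low-degree lower bounds in statistics (Schramm and Wein 2022) concern average error under a prior. For uniform error, classical approximation theory leaves a wide gap. Markov's inequality turns the linear lower bound into $\Omega(\rho/r)$, while the Jackson theorem of Newman and Shapiro (1964), applied to a Lipschitz decoder, gives $O(d/r)$.

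In this paper we close that gap. Degrees up to $\sqrt k$ gain at most logarithmic factors over linear regression. If $d\ge k^{3/2}$, the bias then decays like $1/r$. For smaller projections the decay stops again until degree $k^{3/4}$, and it stops more often as $d$ approaches $k$. The lower bound applies to every polynomial, so it holds for any training method, sampling strategy and sample size.

## Notations and Sparsity Assumption

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of non-zero entries, and $M^\dagger$ for the pseudo-inverse. The input space is
$$\mathcal X_k=\{x\in\mathbb R^D:\|x\|_0\le k,\ \|x\|\le1\}.$$
By rotation invariance of the projection, the results also cover sparsity in any fixed orthonormal basis. The norm $\|v\|_{(k)}$ is the Euclidean norm of the $k$ largest entries of $v$ in absolute value. Its dual satisfies $\|\xi\|_1\le\sqrt k\,\|\xi\|_*$, and $\|\xi\|_*\le\|\xi\|$ when $\xi$ is $k$-sparse.

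The projection $\Phi\in\mathbb R^{D\times d}$ has independent $\mathcal N(0,1/d)$ entries. Put
$$A=\Phi^T,\qquad G=\mathrm{Id}-A^TA,\qquad \rho=\sqrt{k/d},\qquad \Lambda=\ln D,$$
and let $A_J$ consist of the columns of $A$ indexed by $J$. For a fixed unit vector $w$, the *bias at degree $r$* is
$$E_r=\inf_{\deg p\le r}\ \sup_{x\in\mathcal X_k}|p(Ax)-w^Tx|.$$
We write $E_r(k)$ to display the sparsity, and $E_r(I,k)$ when $x$ must also be supported in $I$. The *staircase* is
$$S_r(t)=\max_{L\in\{1,2,\dots\}}t^L\min\{1,\ k^{1-2^{-L}}/r\},\qquad 0<t<1.$$
For $t\le1/2$, the maximum is attained at some $L\le L_*=\lceil\log_2\log_2k\rceil$, because $k^{2^{-L_*}}\le2$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. Our main theorem assumes
$$k\ge k_0,\qquad k\Lambda^{22}\le d\le D^{1/3},\tag{1}$$
where $k_0$ is a large absolute constant.

## Random Projections and Sparse Vectors

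The starting point is the known bound for degree one.

**Theorem 1** (Fard et al. 2012). *For a fixed unit vector $w$ and $0<\epsilon<1$, we have $|w^TGv|\le\epsilon\|v\|$ for all $s$-sparse $v$, except with probability $5(12eD/\epsilon s)^se^{-d\epsilon^2/192}$.*

The next lemma collects all the properties of $\Phi$ that we use. Fix disjoint sets of coordinates $J_1,\dots,J_{L_*}$, each of size $N=\lfloor D/(L_*+1)\rfloor$. If $w$ is $k$-sparse, choose them to avoid its support. Under (1), $N\ge\max\{k^3,16d\}$.

**Lemma 2.** *Assume (1), and let $\delta=C\rho\sqrt\Lambda$. With probability at least $1-D^{-k}$:*

*(a) $\|Gv\|_{(2k)}\le\delta\|v\|$ and $|w^TGv|\le\delta\|v\|$ for all $4k$-sparse $v$.*

*(b) Some matrix $R$ with $n$ rows, $k<n\le Ck\Lambda$, satisfies $\|v\|/4\le\|RAv\|\le\|v\|/2$ for all $2k$-sparse $v$.*

*(c) For each $J=J_i$, the matrix $A_J$ has rank $d$, and $\|A_J^\dagger Ax\|_{(k)}\le C\sqrt{kd\Lambda}/N$ for all $x\in\mathcal X_k$ vanishing on $J$.*

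Proofs of this lemma and of the results below are deferred to the appendix.

## Lower Bounds by Masking

We shrink an input and add to it a sparse random *mask* on unused coordinates, whose mean cancels the projection of the input. The first $k/r$ or so central moments of each mask coordinate can be made independent of the input. A monomial of degree $r$ exceeds that order in only about $r^2/k$ coordinates. Averaging over the mask therefore lowers the degree of the predictor.

**Theorem 3.** *There are absolute constants $c,c_1>0$ with the following property. Let $I,J$ be disjoint, let $w$ be supported in $I$, let $|J|=N\ge k^3$, and let $A_J$ have rank $d$. Suppose that $0<\alpha\le1/3$ and*
$$\alpha\|A_J^\dagger Ax\|_{(k)}\le c_1k/N\quad\text{for all }x\in\mathcal X_k\text{ supported in }I.$$
*Then, for $0\le r\le k/240$,*
$$E_r(I\cup J,k)\ \ge\ c\,\alpha\,E_{\lfloor240r^2/k\rfloor}(I,\lfloor k/8\rfloor).$$

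Moment matching is a standard route to lower bounds (Lepski, Nemirovski, and Spokoiny 1999; Wu and Yang 2016). Cancelling a measurement by a vector of small $\ell_1$ norm is the quotient property of Gaussian matrices (Wojtaszczyk 2010). Iterating a reduction to push a degree bound towards linear is reminiscent of Bun and Thaler (2017), who use a different recursion for Boolean circuits.

## Upper Bounds by Thresholding

Each round of iterative thresholding reduces the error by a factor of about $\rho$. Composing polynomial approximations of the rounds would multiply their degrees, which is too expensive. We instead dither the thresholds and average. A polynomial of degree $m$ in the threshold decisions becomes a sum of products of at most $m$ smooth steps, in distinct coordinates. Their frequencies add in Euclidean norm, so one more round takes degree $m$ only to about $\sqrt{km}$.

**Theorem 4.** *Let $D$ be sufficiently large and $1/D\le\delta<1/(100\Lambda)$. Let $A$ be any matrix such that $\|Gv\|_{(k)}\le\delta\|v\|$ and $|w^TGv|\le\delta\|v\|$ for all $2k$-sparse $v$. Then*
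$$E_r\le C\Lambda^6S_r(100\Lambda\delta)\qquad\text{for }1\le r\le k/10.$$

Theorems 3 and 4 concern degrees below $k$. The following lemma carries both to all degrees.

**Lemma 5.** *(a) If $1\le s\le r$, then $E_r\ge \frac{s}{4er}E_s$.*

*(b) If the property in Lemma 2(b) holds, $1\le s<n$ and $r\ge s$, then $E_r(k)\le \frac{Cn}{r}E_s(2k)$.*

## Bias of Compressed Polynomial Regression

The two recursions give our main result.

**Theorem 6.** *Assume (1) and fix a unit vector $w$. With probability at least $1-D^{-k}$, for all $r\ge1$,*
$$E_r\le S_r(\rho\Lambda^{10}).$$
*If $w$ is $k$-sparse, for example a single feature, then on the same event, for all $r\ge1$,*
$$E_r\ge S_r(\rho\Lambda^{-10}).$$

The two bounds differ by a factor of at most $\Lambda^{20L_*}=\exp(O((\log\log D)^2))$. In particular, they determine every exponent when $D$ is polynomial in $k$. In that regime, take $d=k^{1+2\gamma}$ and $r=k^\beta$, with $\gamma>0$ and $\beta\ge0$ fixed. For a $k$-sparse target,
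$$\log_kE_r\ \longrightarrow\ -\min_{L\ge1}\big\{\gamma L+(\beta-1+2^{-L})_+\big\}.$$

The first plateau has height $\rho$ and covers $r\le\sqrt k$. For $L\ge2$, a plateau of height $\rho^L$ occurs exactly when $d<k^{1+2^{1-L}}$. It covers
$$k^{1-2^{1-L}}/\rho\ \le\ r\ \le\ k^{1-2^{-L}}.$$
Everywhere else the bias decays like $1/r$. For example, $d=k^{9/8}$ gives three plateaus.

| Degree $r$ | Bias, up to $k^{o(1)}$ |
|---|---|
| $1$ to $k^{1/2}$ | $k^{-1/16}$ |
| $k^{9/16}$ to $k^{3/4}$ | $k^{-2/16}$ |
| $k^{13/16}$ to $k^{7/8}$ | $k^{-3/16}$ |
| above $k^{7/8}$ | $k^{11/16}/r$ |

## Discussion

Near the compressed sensing limit, polynomial features are of little use for uniform prediction. If $D$ is polynomial in $k$ and $d=k^{1+o(1)}$ satisfies (1), every polynomial of degree $k^{0.99}$ has bias $k^{-o(1)}$ for a single feature, although exact recovery is possible. For every projection size in (1), the best polynomial is nearly matched by one derived from thresholding.

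We have not optimized the logarithms. The condition $D\ge d^3$ keeps the total variation of our masks bounded, and we do not know how far it can be relaxed. The results describe approximation error only: we do not bound the samples or time needed to fit the optimal polynomial. It also remains open whether a specially designed projection can remove the later plateaus.

## Appendix

We use two classical inequalities (Natanson 1964). If $P(t)=\sum_jc_jt^j$ has degree at most $r$ and $|P|\le1$ on $[-1,1]$, then
$$|P(t)|\le\max\{1,2|t|\}^r\quad(t\in\mathbb R),\qquad |c_j|\le r^j/j!.\tag{2}$$
The first is due to Chebyshev and the second to V. A. Markov.

**Proof of Lemma 2.** For $0<\epsilon<1$, we have $|v^TGv|\le\epsilon\|v\|^2$ for all $s$-sparse $v$, except with probability $2(CD/\epsilon)^se^{-cd\epsilon^2}$ (Baraniuk et al. 2008). Taking $s=6k$, and using Theorem 1 with $s=4k$, gives (a). Applying the same estimate to the first $n=\lceil Ck\Lambda\rceil$ rows and rescaling gives (b).

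A standard Gaussian $N\times d$ matrix has least singular value at least $\sqrt N-\sqrt d-t$, except with probability $e^{-t^2/2}$ (Davidson and Szarek 2001). Thus $\|(A_JA_J^T)^{-1}\|\le4d/N$, except with probability $e^{-N/32}$. Condition on an $A_J$ that has this property and satisfies $\|A_Ju\|\le2$ for $k$-sparse unit $u$. For fixed such $u$, and a fixed unit $x$ vanishing on $J$, the variable $u^TA_J^\dagger Ax$ is centered Gaussian with standard deviation at most $8\sqrt d/N$. A union bound over pairs of supports and $1/4$-nets, at most $(9D)^{2k}$ pairs in all, proves (c). For large enough constants, the failure probabilities sum to at most $D^{-k}$. □

Theorem 3 needs two preparations. The first controls a polynomial outside the sparse space by symmetrization and interpolation; see Sherstov (2018) for Boolean extrapolation bounds of this kind.

**Lemma 7.** *Let $f$ have degree at most $r$, where $1\le r\le k$, and let $|f|\le E$ on $\mathcal X_k$. Put $V(u)=\|u\|_0/k+\|u\|^2$. Then, for all $u$,*
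$$|f(u)|\le E\big(1+e^{8r(V(u)-1/2)}\big).$$

*Proof.* If $V=V(u)\le1$, then $u\in\mathcal X_k$. Suppose $V>1$. By (2), $|f|\le E(2V)^r$ on every restriction of $u$ to at most $k$ coordinates.

If $s=\|u\|_0>k$, let $\varphi(j)$ be the average of $f$ over the restrictions of $u$ to $j$-subsets of its support. This is a polynomial in $j$ of degree at most $r$. Interpolating at $0,h,\dots,rh$, with $h=\lfloor k/r\rfloor\ge k/2r$, gives
$$|f(u)|=|\varphi(s)|\le E(2V)^r\frac{(2s/h)^r}{r!}\le E(8eV^2)^r.$$
In both cases $|f(u)|\le Ee^{4rV}\le Ee^{8r(V-1/2)}$. □

**Lemma 8.** *For every integer $\ell\ge1$ there is a finitely supported odd function $\kappa_\ell$ on $\mathbb Z\setminus\{0\}$ such that*
$$\sum_j\kappa_\ell(j)P(j)=P'(0)\quad(\deg P\le\ell),\qquad |\kappa_\ell(j)|\le81|j|^{-5}e^{-j^2/(6\ell)}.$$

*Proof.* Put $m=3\ell$. For $\deg F\le2m$, Lagrange interpolation at $-m,\dots,m$ gives
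$$F'(0)=\sum_{0<|j|\le m}\frac{(-1)^{j+1}}j\,\frac{(m!)^2}{(m-j)!\,(m+j)!}\,F(j).$$
The ratio of factorials equals $\prod_{i=1}^{|j|}(1-\frac{2i-1}{m+i})\le e^{-j^2/(2m)}$.

Let $\nu\in\{\ell,\ell+1\}$ be odd, let $T_\nu$ be the Chebyshev polynomial, and put $W(t)=\big(mT_\nu(t/m)/(\nu t)\big)^4$. This is an even polynomial of degree at most $4\ell$, with $W(0)=1$ and $|W(j)|\le81/j^4$ for $0<|j|\le m$. Apply the formula to $F=PW$. □

**Proof of Theorem 3.** The case $r=0$ follows by restricting the input space. Let $r\ge1$, and let $p$ have degree at most $r$ and error $E$ on the inputs supported in $I\cup J$. We work in these coordinates. Put $g(u)=p(Au)$, $f(u)=g(u)-w^Tu$, and
$$\ell=\lfloor k/(240r)\rfloor,\qquad\kappa=\kappa_\ell,\qquad\theta=k^{-1/2},\qquad q=c_1k/N,\qquad c_1\le1.$$

*The new predictor.* In one variable, let $\partial$ denote differentiation, so that $e^{s\partial}$ is translation by $s$. Define the commuting operators
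$$H=\frac1\theta\sum_j\kappa(j)e^{j\theta\partial},\qquad\Gamma=\sum_j|\kappa(j)|e^{j\theta\partial},\qquad O_z=\frac{1+q\Gamma+z(H-\partial)}{1+q\|\kappa\|_1}.$$
By Lemma 8, the power series of $H-\partial$ is divisible by $\partial^{\ell+1}$. For $z\in\mathbb R^J$, let $O_{z_i}$ act on coordinate $i$, and set
$$F(z)=\Big(\prod_{i\in J}O_{z_i}\,g\Big)(0).$$
Each factor $z_i$ comes with an operator that lowers the degree by at least $\ell+1$. Hence $\deg F\le r/(\ell+1)\le240r^2/k$.

Fix $x\in\mathcal X_{\lfloor k/8\rfloor}$ supported in $I$, and put $z=-\alpha A_J^\dagger Ax$. It suffices to prove
$$|F(z)-\alpha w^Tx|\le CE,\tag{3}$$
since then $y\mapsto F(-\alpha A_J^\dagger y)/\alpha$ is a predictor with error $CE/\alpha$.

By hypothesis $\|z\|_{(k)}\le q$. So $|z_i|\le q\le\theta$, and fewer than $k$ entries exceed $q\theta$ in absolute value. Splitting $J$ into at most $2N/k$ groups of size at most $k$, and using $N\ge k^3$, we obtain
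$$\sum_i\frac{|z_i|}\theta\le2Nq,\qquad r^2\|z\|^2\le2,\qquad\sum_{i:\,|z_i|>q\theta}\frac{|z_i|}\theta\le kq\le1.\tag{4}$$

*The mask.* For scalar $\zeta$, the identity $e^{\zeta\partial}(1-\zeta\partial)=1-\int_0^\zeta s\,e^{s\partial}\partial^2\,ds$ gives
$$(1+q\|\kappa\|_1)\,e^{\zeta\partial}O_\zeta=1+\sum_j\Big(q|\kappa(j)|+\frac{\zeta\kappa(j)}\theta\Big)e^{(\zeta+j\theta)\partial}-\int_0^\zeta s\,e^{s\partial}\partial^2\,ds.\tag{5}$$
On polynomials of degree at most $r$, Lemma 8 gives $\partial=12r\sum_j\kappa_r(j)e^{j\partial/(12r)}$. Substitute this for both factors of $\partial^2$ in (5). On such polynomials, $e^{z_i\partial}O_{z_i}$ is then an integral of translations against a compactly supported signed measure $\mu_i$, with $\mu_i(\mathbb R)=1$.

Let $\mu=\bigotimes_i\mu_i$. Since $A(\alpha x+z)=0$, the function $g$ is invariant under translation by $\alpha x+z$. Since $w$ vanishes on $J$,
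$$F(z)=\int g(\alpha x+u)\,d\mu(u)=\alpha w^Tx+\int f(\alpha x+u)\,d\mu(u).\tag{6}$$

*The size of the mask.* Let $\omega(t)=\exp\big(8r(\mathbf 1_{t\ne0}/k+t^2)\big)$. For $|s|\le\theta$,
$$\omega\Big(s+\frac{j+j'}{12r}\Big)\le Ce^{(j^2+j'^2)/(6r)}.$$
By Lemma 8, the last term of (5) therefore has $\omega$-weighted total variation at most $Cr^2\zeta^2$.

If $|\zeta|\le q\theta$, the coefficients of the sum in (5) are non-negative, and they add up to $q\|\kappa\|_1$ because $\kappa$ is odd. In general their absolute values add up to at most $(q+|\zeta|/\theta)\|\kappa\|_1$. Hence
$$|\mu_i|(\mathbb R)\le1+Cr^2z_i^2+C\frac{|z_i|}\theta\mathbf 1_{|z_i|>q\theta}.$$
Also $\omega(z_i+j\theta)\le e^{40rj^2/k}$, and $40r/k\le1/(6\ell)$. Using $e^t-1\le te^t$ and Lemma 8,
$$\int(\omega-1)\,d|\mu_i|\le Cr^2z_i^2+C\Big(q+\frac{|z_i|}\theta\Big)\frac rk.$$
Taking products over $i$ and using (4) gives
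$$|\mu|(\mathbb R^J)\le C,\qquad\int e^{8rV(u)}\,d|\mu|(u)\le Ce^{Cc_1r}\le Ce^{2r},$$
provided $c_1$ is small enough.

Finally, $V(\alpha x+u)=V(\alpha x)+V(u)\le1/4+V(u)$. Lemma 7 bounds the last integral in (6) by $E(C+e^{-2r}\cdot Ce^{2r})$. This proves (3). □

For Theorem 4 we first analyze one dithered round of thresholding. Let $\sigma^2=1/(12\Lambda)$. Given $h\in\mathbb R^D$ and $\eta>0$, put $\theta=\eta/\sqrt k$, draw a standard Gaussian $g\in\mathbb R^D$, and define
$$b_j=\mathbf 1\{|h_j+\theta\sigma g_j|>2\theta\},\qquad h^+=A^TAx+G(b\odot h),\tag{7}$$
where $\odot$ is the entrywise product.

**Lemma 9.** *Under the hypotheses of Theorem 4, let $x\in\mathcal X_k$ and $\|h-x\|_{(k)}\le\eta$. With probability at least $1-D^{-k}$, both $\|h^+-x\|_{(k)}$ and $|w^T(h^+-x)|$ are at most $5\delta\eta$.*

*Proof.* We have $\|\theta\sigma g\|_{(k)}\le\eta$, except with probability $D^k2^{k/2}e^{-k/(4\sigma^2)}\le D^{-k}$. Then $\|h+\theta\sigma g-x\|_{(k)}\le2\eta$, so fewer than $k$ coordinates outside the support of $x$ have $b_j=1$. Thus $v=b\odot h-x$ is $2k$-sparse. Its norm on $\{b_j=1\}$ is at most $\sqrt2\,\eta$. Its norm on $\{b_j=0\}$ is at most $2\theta\sqrt k+2\eta=4\eta$. Hence $\|v\|\le5\eta$, and $h^+-x=Gv$. □

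The bits in (7) are independent, with $\mathbb Eb_j=\psi(h_j/\theta)$. Here $1-\psi$ is the indicator of $[-2,2]$ convolved with $\mathcal N(0,\sigma^2)$. Therefore
$$\psi(u)=1-\int e^{i\zeta u}\,\frac{\sin2\zeta}{\pi\zeta}\,e^{-\sigma^2\zeta^2/2}\,d\zeta=:\int e^{i\zeta u}\,d\nu_0(\zeta),\qquad\int e^{\sigma^2\zeta^2/4}\,d|\nu_0|\le1+\frac3\sigma\le D.\tag{8}$$

**Proof of Theorem 4.**

*Parameters.* Set $\lambda=20\Lambda$, $Q=3\lambda^3$ and $K=Q^2k$. Let $a\ge1$ be the largest integer with $\Delta:=\lambda^{-a}\ge5\delta$. Then $\Delta<100\Lambda\delta$. Put
$$\Psi=\max_{L\ge1}\Delta^{L-1}\min\{1,K^{1-2^{-L}}/r\}.$$
It suffices to show that $E_r\le6\lambda\delta\Psi$, since this is at most $2Q^2S_r(100\Lambda\delta)$. If $\Psi=1$, the linear predictor $y\mapsto w^TA^Ty$ suffices. Otherwise, let $T\ge0$ be the largest integer with $\lambda^{-T}>\Psi$. Since $\Psi\ge k^{-1/2}$, we have $\lambda^T\le\sqrt D$ and $T+1\le\Lambda$.

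Define degree budgets by $m_t=1$ for $t>T$, $m_T=\sqrt K$, and
$$m_t=\max\{\lambda m_{t+1},\ \sqrt{Km_{t+a}}\}\qquad(0\le t<T),$$
where the second entry is included only if $t+a\le T$. Downward induction gives
$$m_t\le\max\big\{\lambda^{T-t-(L-1)a}K^{1-2^{-L}}:\ L\ge1,\ (L-1)a\le T-t\big\}.$$
If $(L-1)a\le T$, then $\Delta^{L-1}>\Psi$. The definition of $\Psi$ then forces $\Delta^{L-1}K^{1-2^{-L}}/r\le\Psi<\lambda^{-T}$. Consequently
$$m_t\le m_0\le r\le k/10.$$

*Expressions.* Introduce variables $h_0,\dots,h_T\in\mathbb R^D$, identifying $h_s$ with $h_0$ for $s\le a$. Their values are *admissible* for $x\in\mathcal X_k$ if $h_0=A^TAx$ and $\|h_s-x\|_{(k)}\le\lambda^{-s}$ for all $s$. For $s\le a$ the inequality is automatic. Admissible vectors have entries of absolute value at most 2.

An *expression* is a function of the form
$$F=\int M(h)\exp\Big(i\sum_s\xi_s^Th_s\Big)\,d\nu(M,\xi),$$
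where $M$ ranges over monomials in the entries of the variables, $\xi_s\in\mathbb R^D$, and $\nu$ is a finite complex measure. Its *degree* is the largest degree of $M$, and its *mass* is the total variation of $\nu$. We call $\xi_s$ the *frequency* on $h_s$; bounds on frequencies refer to every term. The *error* of $F$ is the supremum of $|F-w^Tx|$ over $x$ and admissible values.

We remove the variables one at a time, using two operations.

*Elimination.* Suppose that $F$ has degree at most $m$, where $1\le m\le k/10$, mass at most $D^{2m}$, and no frequency on the variable to be removed. Substitute for that variable the output $h_0+G(b\odot h_s)$ of (7), with input $h_s$ and $\eta=\lambda^{-s}$. Then average over $b$.

Since $|G_{ij}|\le\delta$, expanding the substitution multiplies the mass by at most $D^m$. For any bits, the result is thus bounded by $D^{4m}$ on admissible values. The exceptional event of Lemma 9 contributes at most $D^{-k}(D^{4m}+1)\le D^{-5}$ to the error.

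Because $b_j^2=b_j$, averaging turns the bits in each term into a product of at most $m$ factors $\psi(h_{s,j}/\theta)$, with distinct indices $j$. Represent these factors by (8), which raises the mass to at most $D^{4m}$. Discard the part where their joint frequency satisfies $\|\zeta\|>22\Lambda\sqrt m$. By (8), this changes admissible values by at most
$$2^mD^{4m}e^{-10\Lambda m}\le D^{-5}.$$

The new expression has degree at most $m$ and mass at most $D^{4m}$. Its error exceeds the error on the good event of Lemma 9 by at most $2D^{-5}$. The frequency on $h_s$ has gained a $k$-sparse vector $\zeta/\theta$, with
$$\|\zeta/\theta\|_*\le22\Lambda\lambda^s\sqrt{km}.\tag{9}$$

*Expansion at level $t$.* Suppose that $F$ has degree at most $m_{t+1}$, mass at most $D^{4m_{t+1}}$, and
$$\|\xi_t\|_*\le\lambda^{t-1}m_t/40.\tag{10}$$
With $h_{-1}=0$, write
$$e^{i\xi_t^Th_t}=e^{i\xi_t^Th_{t-1}}\,e^{i\xi_t^T(h_t-h_{t-1})},$$
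and replace the last factor by its Taylor polynomial of degree $j=\lfloor m_t/2\rfloor$. This moves the frequency from $h_t$ to $h_{t-1}$.

On admissible values $\|h_t-h_{t-1}\|_{(k)}\le2\lambda^{1-t}$, so the phase is at most $m_t/20$ in absolute value. The Taylor remainder is at most
$$\frac{(m_t/20)^{j+1}}{(j+1)!}\le e^{-m_t/2}\le D^{-10m_{t+1}}.$$
The error of $F$ therefore grows by at most $D^{-5}$. The degree becomes at most $m_{t+1}+j\le m_t$. By (10), $\|\xi_t\|_1\le\sqrt k\,m_0/40$, so the mass grows by a factor of at most $(1+2\|\xi_t\|_1)^j\le D^{m_t}$. The new mass is at most $D^{2m_t}$.

*Construction.* Start from $w^Th_*$, where $h_*$ is an extra variable. Eliminate $h_*$ using $s=T$ and $m=1$. By Lemma 9, the error is at most $5\delta\lambda^{-T}+2D^{-5}$.

Next, for each $t$ with $T\ge t>a$, in decreasing order, expand at level $t$ and eliminate $h_t$ using $s=t-a$ and $m=m_t$. On the good event of Lemma 9 the substituted value of $h_t$ is admissible, because $5\delta\lambda^{a-t}\le\lambda^{-t}$. So each level adds at most $3D^{-5}$ to the error.

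Only $h_0$ now remains, with degree at most $m_1$ and mass at most $D^{4m_1}$. Expand at level 0.

We must verify (10) at each expansion. The frequency on $h_t$ is a sum of at most $T+1\le\Lambda$ vectors from (9). Each has $t\le s\le T$ and $\sqrt{Km}\le m_s\le\lambda^{t-s}m_t$. Therefore
$$\|\xi_t\|_*\le22\Lambda^2\lambda^tm_t/Q\le\lambda^{t-1}m_t/40.$$

The result is a polynomial of degree at most $m_0\le r$ in $h_0=A^Ty$, where $y=Ax$. Its real part has error at most
$$5\delta\lambda^{-T}+3(T+1)D^{-5}\le6\delta\lambda^{-T}\le6\lambda\delta\Psi.\qquad\square$$

**Proof of Lemma 5.** (a) Let $p$ have degree at most $r$ and error $E$, and let $p_{\le s}$ be its part of degree at most $s$. Put $\tau=s/(2er)$. Applying (2) to $t\mapsto p(tAx)-tw^Tx$ gives
$$|p_{\le s}(\tau Ax)-\tau w^Tx|\le E+E\sum_{j>s}\frac{(r\tau)^j}{j!}\le2E.$$
So $p_{\le s}(\tau y)/\tau$ has error at most $2E/\tau$.

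(b) For $r<2n$ the claim follows from monotonicity. Otherwise put $M=\lfloor r/n\rfloor\ge2$. We lift to a sphere, following Newman and Shapiro (1964), and use a Jackson kernel to combine rescaled copies of one predictor. The kernel
$$\chi(\cos\varphi)=\left(\frac{\sin(M\varphi/2)}{M\sin(\varphi/2)}\right)^{2n}$$
is a polynomial of degree $n(M-1)$ in $\cos\varphi$. Normalize surface measure on the unit sphere of $\mathbb R^{n+1}$ so that $\chi(v^Tu)\,du$ is a probability measure for every unit $v$. Let $\varphi$ be the angle between $u$ and $v$ under this measure. Its density is proportional to $\chi(\cos\varphi)\sin^{n-1}\varphi$.

We have $\chi\le\min\{1,\pi/(M\varphi)\}^{2n}$ everywhere, and $\chi\ge(2/\pi)^{2n}$ for $\varphi\le\pi/M$. Hence
$$\mathbb E\varphi^{n-1}\le\frac{2(\pi/M)^{2n-1}}{(2/\pi)^{3n}(\pi/M)^n/n}\le(C_2/M)^{n-1}$$
for an absolute constant $C_2$. Put $\tau=16C_2/M$.

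For $u=(u',u_{n+1})$, choose $x_u\in\mathcal X_k$ minimizing $\|RAx_u-u'\|$, as a measurable function of $u'$. Let $p$ have degree at most $s$ and error $E$ on $\mathcal X_{2k}$. Define
$$P(y,t)=\int\chi\big((Ry)^Tu'+tu_{n+1}\big)\Big[w^Tx_u+\tau\,p\Big(\frac{y-Ax_u}\tau\Big)\Big]du.$$
This polynomial has degree at most $n(M-1)+s\le r$ and is even in $t$. Substituting $t^2=1-\|Ry\|^2$ gives a polynomial in $y$ of degree at most $r$.

Let $y=Ax$ with $x\in\mathcal X_k$, and take $v=(Ry,\sqrt{1-\|Ry\|^2})$. The choice of $x_u$ gives
$$\|x-x_u\|\le4\|RA(x-x_u)\|\le8\|Ry-u'\|\le8\varphi.$$
Since $x-x_u$ is $2k$-sparse, (2) bounds the prediction error by
$$\tau E\cdot\mathbb E\max\{1,16\varphi/\tau\}^s\le\tau E\big(1+(16/\tau)^{n-1}\mathbb E\varphi^{n-1}\big)\le2\tau E\le\frac{Cn}rE.\qquad\square$$

**Proof of Theorem 6.** We work on the event of Lemma 2.

*Upper bound.* Put $s=\lfloor k/10\rfloor$. Doubling $k$ changes the staircase by a factor of at most 2. So Theorem 4, applied with sparsity $2k$, gives
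$$E_r\le E_r(2k)\le C\Lambda^6S_r(100\Lambda\delta)\qquad(r\le s).$$
For $r>s$, use Lemma 5(b), the inequality $S_s\le(r/s)S_r$, and $n/s\le C\Lambda$. For all $r\ge1$ we obtain
$$E_r\le C\Lambda^7S_r(C\rho\Lambda^{3/2})\le S_r(\rho\Lambda^{10}).$$

*Lower bound.* Fix $L\le L_*$, and put $k_j=\lfloor k/8^j\rfloor$. We have $8^{L_*}\le8(\log_2k)^3\le\min\{\Lambda^3,k/2\}$. Hence $k_j\ge k/(2\Lambda^3)$ for $j\le L_*$. Let $\bar k=k_{L_*}/240$, which is at least 4 when $k_0$ is large. Define
$$r_0=\big\lfloor\tfrac12\bar k^{\,1-2^{-L}}\big\rfloor\ge1,\qquad r_{j+1}=\lfloor240r_j^2/k_j\rfloor.$$
Then $r_j\le\bar k(r_0/\bar k)^{2^j}$ for $j\le L$. Thus $r_j\le k_j/240$ at every step, and $r_L=0$.

Let $I_j=\operatorname{supp}(w)\cup J_{j+1}\cup\dots\cup J_L$ and $\alpha=\rho/\Lambda^4$. For $j<L$ and $x\in\mathcal X_{k_j}$ supported in $I_{j+1}$, Lemma 2(c) gives
$$\alpha\|A_{J_{j+1}}^\dagger Ax\|_{(k_j)}\le Ck\Lambda^{-7/2}/N\le c_1k_j/N.$$
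We may therefore apply Theorem 3 for $j=0,\dots,L-1$:
$$E_{r_0}\ge E_{r_0}(I_0,k)\ge(\rho/\Lambda^5)^LE_0(I_L,k_L).$$
Testing a constant predictor at $x$ and $-x$ shows that
$$E_0(I_L,k_L)=\|w\|_{(k_L)}\ge\sqrt{k_L/k}\ge c\Lambda^{-3/2}.$$
Also $r_0\ge c\,k^{1-2^{-L}}/\Lambda^3$. Using monotonicity for $r\le r_0$ and Lemma 5(a) for $r>r_0$, we conclude that
$$E_r\ge(\rho/\Lambda^{10})^L\min\{1,k^{1-2^{-L}}/r\}\qquad(r\ge1).$$
Maximizing over $L\le L_*$ completes the proof. □
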